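# Speed Has Its Price: Sharp Limits for Block Kaczmarz Algorithms without Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz algorithms can converge much faster than single-row methods, but with uniformly sampled rows they converge to a biased solution of an inconsistent least-squares problem. Regularization reduces both the bias and the speed. We prove that every stable block update faces this compromise. Suppose that an update in dimension $n$, with block size at most $n/2-1$, always converges to within a factor $1+\delta^2$ of the optimal loss. Then on *every* problem, including Gaussian ones, it is at most $O(1+\delta^2)$ times faster per row than randomized Kaczmarz. Similar bounds hold for nonlinear updates and for exact linear methods with memory. For Gaussian data with polynomial spectral decay, the best asymptotic speedup without over-relaxation lies between $4\delta^2$ and $4\delta^2+2$, and the regularized algorithm ReBlocK attains $4\delta^2$.

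## 1. Introduction

We study the least-squares problem
$$
\min_{x\in\mathbb R^n} L(x),\qquad L(x)=\mathbb E\,(a^\top x-b)^2, \tag{1.1}
$$
where the equation $(a,b)\in\mathbb R^n\times\mathbb R$ is random with finite second moments. A finite system is the case in which $(a,b)$ is a uniformly chosen row. An algorithm without preprocessing sees only independent samples, which arrive in blocks $(A_S,b_S)$ of $k$ equations.

### 1.1. Notation

The law $\mu$ of $a$ is the *row distribution*. We assume $\Sigma=\mathbb E[aa^\top]\succ0$, write $s_1\ge\dots\ge s_n$ for its eigenvalues, and set $t_h=\sum_{j>h}s_j$. The minimizer of (1.1) is $x^*$, and $[u]$ is the point mass at $u$. For a matrix $A$ with unit rows, $s_i=\sigma_i(A)^2/\|A\|_F^2$.

### 1.2. Randomized Kaczmarz

For unit rows, the randomized Kaczmarz method (RK) [19] multiplies the expected error by $I-\Sigma$ at each step. Its tail averages converge to $x^*$ whether or not the problem is consistent [8]. Thus $k$ rows buy a convergence rate of about $ks_n$ with no bias. This is our baseline.

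### 1.3. Randomized Block Kaczmarz

Goldshlager, Hu and Lin [9] analyze the iteration
$$
x_{t+1}=x_t+A_{S_t}^\top M(A_{S_t})(b_{S_t}-A_{S_t}x_t), \tag{1.2}
$$
where the *mass matrix* $M(A_S)\succeq0$ is a function of the block. Put
$$
P(S)=A_S^\top M(A_S)A_S,\qquad \overline P=\mathbb E\,P(S),
$$
and let $\alpha_1\ge\dots\ge\alpha_n=\alpha$ be the eigenvalues of $\overline P$. The expected iterates have a limit independent of $x_0$ exactly when $0\prec\overline P\prec2I$. That limit is
$$
x^{(M)}=\overline P^{-1}\,\mathbb E[A_S^\top M(A_S)b_S].
$$
Each step multiplies the expected error by $I-\overline P$, so we call $\alpha/(ks_n)$ the *speedup*.

Randomized block Kaczmarz (RBK) uses $M=(A_SA_S^\top)^+$. On Gaussian data with $s_i\propto i^{-\beta}$ and $\beta>1$, it has speedup $\Omega(k^{\beta-1})$, but on other data its bias is unbounded [9, Corollary 4.2 and Example 3.2]. ReBlocK uses $M=(A_SA_S^\top+\lambda kI)^{-1}$. Its bias is bounded [9, Theorem 5.1], but its speedup is at most $1/(\lambda k)$. One may hope that a better mass matrix could recognize benign data and keep both advantages.

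> **Question 1.1.** How fast can a block iteration be on favorable data if it must be accurate on all data?

### 1.4. Contributions

1. **We show that exact solvers gain at most a constant factor from blocks.** Any mass matrix that always gives $x^{(M)}=x^*$ has speedup at most $2e$ on every problem (Theorem 3.1). Stable linear methods with memory obey a similar bound (Theorem 3.2).

2. **We determine the price of speed.** For stable updates, a worst-case loss ratio of $1+\delta^2$ limits the speedup to a constant times $\Gamma=(\delta+\sqrt{1+\delta^2})^2$ on every problem (Theorems 4.1 and 4.2). The function $\Gamma$ is sharp (Example 4.3). The same order holds for nonlinear updates (Theorem 4.4).

3. **We show that ReBlocK is essentially optimal.** We bound its rate on Gaussian data, which was left open in [9]. Under polynomial decay its asymptotic speedup is within an additive $2$ of the optimum without over-relaxation (Corollary 5.2). For every Gaussian spectrum it is optimal up to constant factors in the rate and block size (Corollary 5.3).

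### 1.5. Related Works

The closest work is [9], which bounds the bias of two mass matrices and gives a counterexample for one of them. Chung et al. [4] had earlier observed a tension between rate and bias for damped block Kaczmarz, through upper bounds. Niu et al. [16] prove a bias lower bound for subsampled least squares and its scalar multiples. The bias can be removed by volume sampling [7, 9, 10] or reduced using leverage scores [16], but both require access to the data beyond the current block.

Lower bounds for general algorithms, such as those in [8, 13, 18], exhibit hard problems. They leave open the possibility of a method that is always accurate and is fast on easy problems. To our knowledge, ours are the first bounds that exclude this for the family (1.2).

Several ideas are borrowed. Rare rows of high leverage are standard hard instances in regression [18]. The deduction of a failure at one distribution from unusual success at a nearby one resembles the constrained risk inequality of Brown and Low [2]. The polynomial dependence of expectations on mixing weights is classical in unbiased estimation [12]. Our analysis of ReBlocK uses Rao's observation that adding $AA^\top$ to a covariance leaves generalized least squares unchanged [17], together with the deflation idea of the randomized SVD [11]. Related rate bounds are known without regularization [6] and after Hadamard preprocessing [5].

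## 2. Overview of the Analysis

A guarantee must refer to a class of problems, and the class also fixes the scale of the rows. Call a class $\mathcal C$ of row distributions on $\mathbb R^n$ *admissible* if
$$
\mu\in\mathcal C,\quad \|u\|=1,\quad 0\le p<1\quad\Longrightarrow\quad(1-p)\mu+p[u]\in\mathcal C .
$$
Three nested examples are:

- $\mathcal C_{\rm unit}$, the finitely supported distributions on the unit sphere;
- $\mathcal C_{\rm ball}$, the distributions on the unit ball;
- $\mathcal C_{\rm mom}$, the distributions with $\mathbb E[\|a\|^2aa^\top]\preceq\Sigma$.

The last is the usual moment condition for stochastic gradient descent [13]. It includes every centered Gaussian with $\operatorname{tr}\Sigma+2s_1\le1$. In Sections 3 and 4, $\mathcal C$ is any admissible class.

**Definition 2.1.** A mass matrix has *bias at most $\delta$ on $\mathcal C$* if the following holds for every problem with row distribution in $\mathcal C$. The expectations defining $x^{(M)}$ exist, $0\prec\overline P\prec2I$, and
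$$
L(x^{(M)})\le(1+\delta^2)L(x^*).
$$

For a finite system this inequality reads $\|A(x^{(M)}-x^*)\|\le\delta\|b-Ax^*\|$. Throughout, $\Gamma=(\delta+\sqrt{1+\delta^2})^2$, so that
$$
1+\delta^2=\frac{(\Gamma+1)^2}{4\Gamma},\qquad 4\delta^2+1\le\Gamma<4\delta^2+2. \tag{2.1}
$$
The fraction is the constant in the Kantorovich inequality.

Given $\mu$, a unit vector $u$ and $\zeta>0$, the *planted problem* draws
$$
(a,b)=\begin{cases}(a,0)\text{ with }a\sim\mu, &\text{with probability }1/(1+\zeta),\\ (u,1), &\text{with probability }\zeta/(1+\zeta).\end{cases} \tag{2.2}
$$
The intuition is easiest when $u$ is the last eigenvector of $\Sigma$. In the loss, the planted equation outweighs the old ones once $\zeta>s_n$. In the iteration, it appears in a fraction of about $k\zeta$ of the blocks, and the other blocks undo its effect at rate $\alpha$. For $s_n\ll\zeta\ll\alpha/k$, the iteration should therefore neglect the equation that matters most.

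The difficulty is that $M$ is arbitrary and may even be tailored to $\mu$. It could recognize the planted row and overshoot, so that the errors cancel on average. Bounding $P(S)$ does not immediately prevent this, since $A_S^\top M(A_S)$ can still be very large. We exclude such cancellation in two ways. In high dimension, we choose $u$ so that the sampled blocks have solutions of small mean-square norm. In any dimension, we use the polynomial dependence of expectations on the planting probability.

## 3. Exact Solvers without Preprocessing

The first result needs no hypothesis other than convergence to the correct answer.

**Theorem 3.1.** *Let $k$ and $n$ be arbitrary, and suppose that $M$ has bias zero on $\mathcal C$. Then for every $\mu\in\mathcal C$ and every $i$,*
$$
\alpha_i\le 2e\,ks_i .
$$

The central question of [9] is whether a variant of RBK can solve inconsistent systems without preprocessing. Within the family (1.2), Theorem 3.1 shows that a variant that solves them exactly loses the entire benefit of spectral decay. Example 4.3 shows that $2e$ cannot be replaced by a constant below $2$.

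Momentum is suggested in [9] as a direction for improvement. To include it, consider any recursion
$$
w_{t+1}=F(A_{S_t})w_t+H(A_{S_t})b_{S_t},\qquad x_t=Cw_t, \tag{3.1}
$$
whose state lies in a finite-dimensional normed space.

**Theorem 3.2.** *Fix $T\ge1$ and $B>0$. Suppose that for every problem with row distribution in $\mathcal C$, the matrix $\mathbb EF$ has spectral radius below one, $\mathbb Ex_t\to x^*$, and*
$$
\mathbb E\|F(A_{S_T})\cdots F(A_{S_1})w\|\le B\|w\|\quad\text{for all }w.
$$
*If $\|(\mathbb EF)^T\|\le\frac12$ for some $\mu\in\mathcal C$, then*
$$
kT\ge\frac1{2(1+eB)\,s_n}.
$$

An exact linear method can therefore outrun RK by a large factor on one problem only if it amplifies errors by a comparable factor on another. Both proofs are in Appendix B.

## 4. The Price of Speed

We now allow bias. RBK and ReBlocK satisfy $P(S)\preceq I$. More generally, $P(S)\preceq2I$ holds exactly when a step never increases the error on a consistent system.

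**Theorem 4.1.** *Suppose that $M$ has bias at most $\delta$ on $\mathcal C$, and let $\mu\in\mathcal C$. If $P(S)\preceq\omega I$ for all blocks, then*
$$
\alpha_i\le 9\,\omega\,\Gamma\,ks_i\qquad(2k+2\le i\le n), \tag{4.1}
$$
$$
\alpha_i\le\omega\,\frac{d-2}{d-k-1}\left(e^{\Gamma ks_{i-d+1}}-1\right)\qquad(k+2\le d\le i\le n). \tag{4.2}
$$
*Suppose instead only that $\mathbb E\|P(S)x\|^2\le\omega^2\|x\|^2$ for all $x$ and all row distributions in $\mathcal C$. If $n\ge2k+2$, then*
$$
\alpha\le18\,\omega\,\Gamma\,ks_n. \tag{4.3}
$$

Inequality (4.1) covers all but the leading $2k+1$ eigenvalues. For $k\ll d\ll i$ and polynomial decay, (4.2) replaces the constant $9$ by $1+o(1)$.

Inequality (4.3) applies with $\omega=1+\sqrt2$ to any mass matrix that obeys the mean-square convergence bound of [9, Theorem 5.1]. To see this, take one step with $b=0$. Any such mass matrix that matches the $k^{\beta-1}$ speedup of RBK on even one Gaussian problem must have worst-case loss ratio $\Omega(k^{\beta-1})$.

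For sufficiently ill-conditioned problems, the conditions on stability and dimension can both be removed.

**Theorem 4.2.** *Let $k$ and $n$ be arbitrary, and suppose that $M$ has bias at most $\delta$ on $\mathcal C$. Then for every $\mu\in\mathcal C$,*
$$
\alpha\le\Gamma ks_n\,e^{\Gamma ks_n}\left(2e+36k^2\sqrt{\Gamma ns_n}\right).
$$
*If $P(S)\preceq\omega I$ for all blocks, then $2e$ can be replaced by $\omega$.*

As $s_n\to0$, the speedup is thus at most $\omega\Gamma$. This is attained with $\omega=2$ for every $k$ and $\delta$.

**Example 4.3 (Sharpness).** Let $n\ge2$ and $\eta(a)=2\min\{\Gamma,\|a\|^{-2}\}$. Apply the steps $x\leftarrow x+\eta(a)(b-a^\top x)a$ to the rows of the block in forward order. Do the same, from the same starting point, in backward order, and average the two results. This is an iteration (1.2) with $P(S)\preceq2I$ and bias at most $\delta$ on $\mathcal C_{\rm ball}$. If $\|a\|^2\le1/(2\Gamma)$ almost surely, then $\alpha_i=1-(1-2\Gamma s_i)^k$.

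This example gains its speed from short rows. Section 5 shows that ReBlocK comes close to the bound even for unit rows.

### 4.1. Nonlinear Updates

Call a measurable update $x_{t+1}=\Phi(x_t,A_{S_t},b_{S_t})$ *Fejér monotone* if
$$
\|\Phi(x,A_S,b_S)-y\|\le\|x-y\|\quad\text{whenever }A_Sy=b_S .
$$
Examples include adaptively extrapolated steps [15], greedy selection within a block [14], and ReBlocK with $\lambda$ chosen from the current residual. Let $\overline x_t$ be the average of $x_{\lfloor t/2\rfloor+1},\dots,x_t$.

**Theorem 4.4.** *Let $n\ge2k+2$. Suppose that a Fejér monotone update, started at zero, satisfies*
$$
\liminf_{t\to\infty}\mathbb EL(\overline x_t)\le(1+\delta^2)L(x^*)
$$
*for every problem with row distribution in $\mathcal C$. Suppose also that on some consistent problem with row distribution $\mu\in\mathcal C$, it satisfies $\mathbb E\|x_T-x^*\|\le\frac12\|x_0-x^*\|$ for all $x_0$. Then*
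$$
kT\ge\frac1{113\,(1+\delta^2)\,s_n}.
$$

The proofs for this section are in Appendix B. Remark B.1 extends (4.1) and (4.2) to sampling without replacement.

## 5. Optimality through Regularization

To compare ReBlocK with these limits, we need bounds on its bias and its rate. We say that $\mu$ has *sign rows* if $a=(\pm\sqrt{s_1},\dots,\pm\sqrt{s_n})$ with independent uniform signs. Such a distribution lies in $\mathcal C_{\rm unit}$ when $\operatorname{tr}\Sigma=1$.

**Theorem 5.1.** *ReBlocK has bias at most $1/(2\sqrt{\lambda k})$ on $\mathcal C_{\rm mom}$. If $\mu$ is a centered Gaussian or has sign rows, then for all $i$ and all integers $0\le h<k$,*
$$
\alpha_i\ge\frac{(k-h)s_i}{(k-h+2)s_i+t_h+\lambda k}. \tag{5.1}
$$

Choosing $\lambda k=1/(4\delta^2)$ nearly matches (4.2).

**Corollary 5.2.** *Fix $\delta>0$ and $\beta>1$. Let $\mu\in\mathcal C_{\rm mom}$ be a centered Gaussian with $s_i\propto i^{-\beta}$. Let $\alpha^{\rm opt}$ be the supremum of $\alpha$ over all mass matrices with $P(S)\preceq I$ and bias at most $\delta$ on $\mathcal C_{\rm mom}$. As $k\to\infty$ and $n/k\to\infty$,*
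$$
4\delta^2\le\liminf\frac{\alpha^{\rm opt}}{ks_n}\le\limsup\frac{\alpha^{\rm opt}}{ks_n}\le\Gamma<4\delta^2+2,
$$
*and ReBlocK attains the lower bound. The same holds for sign rows with $\operatorname{tr}\Sigma=1$ and the class $\mathcal C_{\rm unit}$.*

In this limit, a speedup of $100$ forces a worst-case loss ratio above $25.5$. ReBlocK delivers that speedup with a ratio of at most $26$.

Up to constants, no assumption on the spectrum is needed.

**Corollary 5.3.** *Let $\delta\ge1$, and let $M$ have block size $k$, satisfy $P(S)\preceq I$, and have bias at most $\delta$ on $\mathcal C_{\rm mom}$. Run ReBlocK with block size $k'=2k+2$ and $\lambda k'=1/(4\delta^2)$. Then ReBlocK also has bias at most $\delta$, and for every centered Gaussian $\mu\in\mathcal C_{\rm mom}$,*
$$
\alpha_i^{M}\le20\,\alpha_i^{\rm ReBlocK}\qquad(2k+2\le i\le n).
$$

### 5.1. Other Forms of Regularization

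For spectral filters, a comparison holds block by block, and hence for all data.

**Proposition 5.4.** *Let $M=\varphi(A_SA_S^\top)$ with $\varphi\ge0$ and $t\varphi(t)\le1$. If $M$ has bias at most $\delta$ on $\mathcal C_{\rm ball}$ in dimension one, then for every block in every dimension,*
$$
P(S)\preceq\tfrac52\,A_S^\top\big(A_SA_S^\top+\Gamma^{-1}I\big)^{-1}A_S .
$$

It is suggested in [9, Section 5] that truncating small singular values offers the same protection as ReBlocK. If truncation means discarding them, this is not so.

**Example 5.5 (No-go for truncation).** Fix $0<\tau\le1$, and let $\varphi(t)=1/t$ for $t\ge\tau$ and $\varphi(t)=0$ otherwise. Take (2.2) with $n=1$, $u=1$ and $\mu=[\sigma]$, where $0<k\sigma^2<\tau$. A block without planted rows does nothing. A block with $j\ge1$ planted rows moves the iterate to $j/(j+(k-j)\sigma^2)\ge\frac12$. Hence $x^{(M)}\ge\frac12$, and
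$$
\frac{L(x^{(M)})}{L(x^*)}\ge\frac{L(x^{(M)})}{L(0)}\ge\frac{\sigma^2}{4\zeta}\to\infty\quad\text{as }\zeta\to0 .
$$

## 6. Conclusions

For stable block iterations without preprocessing, speed on one problem forces bias on another, and ReBlocK makes this exchange at nearly the best possible rate. Our bounds concern methods that apply the same rule at every step. They do not cover time-varying schedules, rules that adapt to statistics of past blocks, or nonuniform sampling. Substantial improvements must come from outside the classes studied here, and those are natural places to look.

## Appendix A. Helpful Lemmas

Write $\mathbb E_\zeta$ for expectation under the planted problem (2.2). The symbols $\Sigma$, $\overline P$ and $\alpha_i$ continue to refer to $\mu$.

Let $X$ be an integrable function of $N$ independent equations, with $N=k$ unless stated otherwise. Let $X_j$ be its conditional expectation given that exactly $j$ equations are planted. This does not depend on $\zeta$, and
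$$
(1+\zeta)^N\,\mathbb E_\zeta X=X_0+R_\zeta[X],\qquad R_\zeta[X]:=\sum_{j=1}^N\binom Nj\zeta^jX_j. \tag{A.1}
$$

**Lemma A.1 (Rare rows).** *We have $R_\zeta[1]\le e^{N\zeta}-1$. If $X\ge0$ and $N\zeta\le1$, then $R_\zeta[X]\le eN\zeta\,\mathbb E_{1/N}X$.*

*Proof.* First, $R_\zeta[1]=(1+\zeta)^N-1$. Second, $\zeta^j\le N\zeta\,N^{-j}$ for $j\ge1$, so
$$
R_\zeta[X]\le N\zeta\,R_{1/N}[X]\le N\zeta(1+1/N)^N\,\mathbb E_{1/N}X.\qquad\blacksquare
$$

**Lemma A.2 (The planted problem).** *Let $\ell=\ell(u)=u^\top\Sigma^{-1}u$. For (2.2),*
$$
x^*=\frac{\zeta}{1+\zeta\ell}\Sigma^{-1}u,\qquad(1+\zeta)L(x^*)=\frac\zeta{1+\zeta\ell}.
$$
*If $\zeta\ell>\Gamma$ and $L(y)\le(1+\delta^2)L(x^*)$, then $u^\top y>\frac12$.*

*Proof.* The formulas follow by minimizing $(1+\zeta)L(x)=x^\top\Sigma x+\zeta(1-u^\top x)^2$. Put $z=\zeta\ell>\Gamma\ge1$ and $t=u^\top y$. By Cauchy–Schwarz, $y^\top\Sigma y\ge t^2/\ell$, so
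$$
\frac{L(y)}{L(x^*)}\ge\frac{1+z}z\big(t^2+z(1-t)^2\big).
$$
The right side decreases in $t$ for $t\le z/(1+z)$. If $t\le\frac12$, it is therefore at least $(1+z)^2/(4z)$, which exceeds $1+\delta^2$ by (2.1). ∎

Let $U$ be the span of $k-1$ independent rows from $\mu$, and define
$$
\Xi(u)=\mathbb E\operatorname{dist}(u,U)^{-2}.
$$

**Lemma A.3 (Choice of the planted row).** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $d$.*

*(a) If $d\ge k+2$, some unit $u\in V$ has $\Xi(u)\le(d-2)/(d-k-1)$.*

*(b) If $d\ge2k+2$ and $v\in V$ is a unit vector, some unit $u\in V$ has $\Xi(u)\le4$ and $\ell(u)\ge1/(2v^\top\Sigma v)$.*

*Proof.* Let $z$ be uniform on the unit sphere of a space of dimension $d_1$, and let $\Pi$ project onto a subspace of dimension $d_2\ge3$. Then $\|\Pi z\|^{-2}$ has the law of $1+\chi^2_{d_1-d_2}/\chi^2_{d_2}$, with independent chi-squared variables. Its mean is $(d_1-2)/(d_2-2)$.

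For (a), draw $u$ uniformly from the sphere of $V$. Its distance to $U$ is at least the norm of its projection onto $V\cap U^\perp$, which has dimension at least $d-k+1$. By Fubini, the average of $\Xi(u)$ is at most $(d-2)/(d-k-1)$.

For (b), let $u=(v+z)/\sqrt2$ with $z$ uniform on the sphere of $V\cap v^\perp$. Project onto $V\cap v^\perp\cap U^\perp$, which has dimension at least $d-k$. The average of $\Xi(u)$ is at most $2(d-3)/(d-k-2)\le4$. Every such $u$ satisfies $\frac12=(u^\top v)^2\le\ell(u)\,v^\top\Sigma v$. ∎

**Lemma A.4 (Small block solutions).** *If $\Xi(u)<\infty$, then almost every block of (2.2) with $j\ge1$ planted rows has a solution $y_S$ of $A_Sy_S=b_S$, and these can be chosen with $\mathbb E[\|y_S\|^2\mid j]\le\Xi(u)$.*

*Proof.* Let $w$ be the component of $u$ orthogonal to the old rows of the block, and take $y_S=w/\|w\|^2$. Then $u^\top y_S=1$ and $\|y_S\|=1/\|w\|$. There are at most $k-1$ old rows, and adding further independent rows can only decrease $\|w\|$. ∎

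## Appendix B. Proofs of the Lower Bounds

**Proof of Theorem 3.1.** Since $\alpha_i<2$, we may assume $ks_i\le1$. Let $v$ be a unit vector in the span of eigenvectors $i,\dots,n$ of $\Sigma$, and plant $u=\Sigma v/\|\Sigma v\|$. Then $\ell=v^\top\Sigma v/\|\Sigma v\|^2\ge1/s_i$. By (A.1), the functions
$$
f(\zeta)=(1+\zeta)^k\,\mathbb E_\zeta[v^\top P(S)v],\qquad g(\zeta)=(1+\zeta)^k\,\mathbb E_\zeta[v^\top A_S^\top Mb_S]
$$
are polynomials. Zero bias means $\mathbb E_\zeta[P(S)]x^*=\mathbb E_\zeta[A_S^\top Mb_S]$. With Lemma A.2, this gives
$$
\zeta f(\zeta)=\|\Sigma v\|\,(1+\zeta\ell)\,g(\zeta)
$$
for all $\zeta>0$, and hence identically. In particular, $f(-1/\ell)=0$.

The coefficients of $f$ are nonnegative, so Lemma A.1 yields
$$
v^\top\overline Pv=f(0)\le R_{1/\ell}[v^\top P(S)v]\le\frac{ek}\ell\,\mathbb E_{1/k}[v^\top P(S)v]\le2e\,ks_i .
$$
The last step uses convergence on the planted problem with $\zeta=1/k$. The Courant–Fischer theorem completes the proof. ∎

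**Proof of Theorem 3.2.** Put $N=kT$ and $s=s_n$. We may assume $Ns<1$. Plant the last eigenvector $u$ of $\Sigma$. The functions $\overline F(\zeta)=\mathbb E_\zeta F$ and $\overline h(\zeta)=\mathbb E_\zeta[Hb_S]$ are rational, with poles only at $-1$. Exactness gives
$$
C\big(I-\overline F(\zeta)\big)^{-1}\overline h(\zeta)=\frac\zeta{s+\zeta}\,u
$$
for $\zeta>0$, and hence as an identity of rational functions. The right side has a pole at $-s$. Therefore $\overline F(-s)w=w$ for some $w$ with $\|w\|=1$.

Apply (A.1) to $X=F(A_{S_T})\cdots F(A_{S_1})w$, whose mean is $\overline F(\zeta)^Tw$. Evaluating the resulting polynomial identity at $\zeta=-s$ and using Lemma A.1, we obtain
$$
1-Ns\le(1-s)^N\le\|X_0\|+R_s\big[\|X\|\big]\le\tfrac12+eNsB .
$$
This rearranges to the claim. ∎

**Proof of Theorem 4.1.** Plant a unit vector $u$ with $\zeta>\Gamma/\ell(u)$, and let $y$ be the limit $x^{(M)}$ for the planted problem. Lemma A.2 gives $u^\top y>\frac12$.

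Multiply the equation $\mathbb E_\zeta[A_S^\top M(b_S-A_Sy)]=0$ by $(1+\zeta)^ky^\top$. Blocks without planted rows have $b_S=0$, so
$$
y^\top\overline Py=R_\zeta\big[y^\top A_S^\top M(b_S-A_Sy)\big]. \tag{B.1}
$$
When $\Xi(u)<\infty$, Lemma A.4 lets us write the integrand as
$$
y^\top P(S)(y_S-y)\le\tfrac14\,y_S^\top P(S)y_S. \tag{B.2}
$$
This inequality is a rearrangement of $(y-y_S/2)^\top P(S)(y-y_S/2)\ge0$.

Let $V_i$ be the span of the first $i$ eigenvectors of $\overline P$, and suppose that $u\in V_i$. Then $y^\top\overline Py\ge\alpha_i(u^\top y)^2\ge\alpha_i/4$. Combine this with (B.1), (B.2) and $P(S)\preceq\omega I$, and let $\zeta\downarrow\Gamma/\ell(u)$. The result is
$$
\alpha_i\le\omega\,\Xi(u)\big(e^{k\Gamma/\ell(u)}-1\big). \tag{B.3}
$$

Let $E_j$ be the span of eigenvectors $j,\dots,n$ of $\Sigma$. The space $V_i\cap E_{i-d+1}$ has dimension at least $d$, and its unit vectors have $\ell(u)\ge1/s_{i-d+1}$. Lemma A.3(a), applied to a $d$-dimensional subspace of it, now gives (4.2).

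For (4.1), apply Lemma A.3(b) with $V=V_i$ and a unit vector $v\in V_i\cap E_i$. With $z=\Gamma ks_i$, inequality (B.3) gives $\alpha_i\le4\omega(e^{2z}-1)$. For $z\le\frac19$ this is at most $9\omega z$, by convexity and $4(e^{2/9}-1)<1$. For $z>\frac19$, use $\alpha_i\le\omega$.

For (4.3), we again have $\alpha\le\omega$, so we may assume $2\Gamma ks_n<1$. Choose $u$ as in the preceding paragraph with $i=n$, and take $2\Gamma s_n<\zeta\le1/k$. The integrand in (B.1) is at most $\|P(S)y\|\,\|y_S\|$, since $P(S)$ is symmetric and positive semidefinite. Cauchy–Schwarz and Lemma A.1 give
$$
\alpha\|y\|^2\le\big(ek\zeta\,\omega^2\|y\|^2\big)^{1/2}\big(4(e-1)k\zeta\big)^{1/2}.
$$
Use $\|y\|>\frac12$, let $\zeta\downarrow2\Gamma s_n$, and note that $8\sqrt{e(e-1)}<18$. ∎

**Remark B.1 (Sampling without replacement).** Suppose that blocks are uniform $k$-subsets, as in [9], and that the bias guarantee holds for all full-column-rank matrices with unit rows. To a matrix with $m$ rows, append $J=\lfloor\Gamma m/\ell(u)\rfloor+1$ copies of $u$. Lemma A.2 applies with $\zeta=J/m$. The odds that a block contains a planted row are
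$$
\binom{m+J}k\Big/\binom mk-1\le e^{kJ/(m-k+1)}-1 .
$$
Lemmas A.3 and A.4 hold with $U$ spanned by a uniform $(k-1)$-subset of the old rows. Hence (4.1) and (4.2) hold with each $\Gamma s_j$ replaced by $(\Gamma ms_j+1)/(m-k+1)$.

**Proof of Theorem 4.2.** We use two classical inequalities for a real polynomial $Z$ of degree at most $D$ [1, Section 5.1]:
$$
|Z'(0)|\le D\max_{[-1,1]}|Z|\quad\text{(Bernstein)},\qquad \max_{[0,1]}|Z'|\le2D^2\max_{[0,1]}|Z|\quad\text{(Markov)}.
$$
They extend to vector polynomials by taking inner products. Let $s=s_n$, and let $v$ be a corresponding unit eigenvector.

For $p,q\in(0,1)$, consider the auxiliary problem that draws

- $(a,a^\top v)$ with $a\sim\mu$, with probability $(1-q)(1-p)$;
- $(v,0)$, with probability $(1-q)p$;
- $(e_l,0)$ for a uniformly random coordinate vector $e_l$, with probability $q$.

Its row distribution is in $\mathcal C$, and its loss satisfies $L(0)\le s$ and $L(x)\ge q\|x\|^2/n$. Since $1+\delta^2\le\Gamma$, we get $\|x^{(M)}\|^2\le\Gamma ns/q$.

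Let $h(p,q)$ be the mean of $A_S^\top Mb_S$ for this problem. It is a polynomial of degree at most $k$ in each variable. It equals $\mathbb E[P(S)]x^{(M)}$, so $\|h(p,q)\|\le2\sqrt{\Gamma ns/q}$. Bernstein's inequality for $t\mapsto t\,h(p,t^2)$ gives
$$
\|h(p,0)\|\le2(2k+1)\sqrt{\Gamma ns}\le\varepsilon:=6k\sqrt{\Gamma ns}\qquad(0\le p\le1).
$$
Markov's inequality then gives $\|h(p,0)-h(0,0)\|\le2k^2\varepsilon p$.

Return to (2.2) with $u=v$ and $\zeta>\Gamma s$, and set $p=\zeta/(1+\zeta)$. The vector $c_S=A_Sv-b_S$ is the right-hand side of the auxiliary problem with $q=0$. Therefore $\Delta:=R_\zeta[A_S^\top Mc_S]$ satisfies
$$
\|\Delta\|=\big\|(1+\zeta)^kh(p,0)-h(0,0)\big\|\le(2k^2+k)\,\zeta e^{k\zeta}\varepsilon .
$$
Equation (B.1) and the inequality in (B.2), with $v$ in place of $y_S$, give
$$
\alpha\|y\|^2\le R_\zeta[y^\top P(S)(v-y)]-y^\top\Delta\le\tfrac14R_\zeta[v^\top P(S)v]+\|y\|\,\|\Delta\| .
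$$
Since $\|y\|>\frac12$,
$$
\alpha\le R_\zeta[v^\top P(S)v]+36k^3\zeta e^{k\zeta}\sqrt{\Gamma ns}.
$$
If $P(S)\preceq\omega I$, the first term is at most $\omega k\zeta e^{k\zeta}$. In general we may assume $\Gamma ks<1$, because $\alpha<2$. For $k\zeta\le1$, Lemma A.1 then bounds the first term by $2ek\zeta$. In both cases, let $\zeta\downarrow\Gamma s$. ∎

**Proof of the claims in Example 4.3.** Let $K$ be lower triangular, agree with $A_SA_S^\top$ below the diagonal, and have diagonal entries $1/\eta(a_j)$. The forward and backward sweeps have the form (1.2) with $K^{-1}$ and $K^{-\top}$ in place of $M$. Their average has
$$
M=\tfrac12K^{-1}(K+K^\top)K^{-\top}\succeq0,
$$
because $K+K^\top\succeq A_SA_S^\top$. Each factor $I-\eta(a)aa^\top$ has norm at most one, so $P(S)\preceq2I$.

By independence, $\overline P=I-(I-\Sigma_\eta)^k$ with $\Sigma_\eta=\mathbb E[\eta(a)aa^\top]$, and $x^{(M)}$ minimizes $\mathbb E[\eta(a)(a^\top x-b)^2]$. Since $\Sigma_\eta\succ0$, $\operatorname{tr}\Sigma_\eta\le2$ and $n\ge2$, we have $0\prec\overline P\prec2I$. The formula for $\alpha_i$ follows on setting $\eta=2\Gamma$.

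The bias bound is the Kantorovich argument. Let $w=\eta/2\in[1,\Gamma]$, and let $r$ and $r'$ be the residuals of $x^*$ and $x^{(M)}$, viewed in $L^2$. The normal equations give $\mathbb E[wr'^2]=\mathbb E[wr'r]$. As $w^2+\Gamma\le(1+\Gamma)w$,
$$
2\sqrt\Gamma\,\|wr'\|\,\|r'\|\le(1+\Gamma)\,\mathbb E[wr'^2]\le(1+\Gamma)\|wr'\|\,\|r\| .
$$
By (2.1), $\|r'\|^2\le(1+\delta^2)\|r\|^2$. ∎

**Proof of Theorem 4.4.** Let $x^\circ$ solve the consistent problem. By Lemma A.3(b), choose $u$ with $\Xi(u)\le4$ and $\ell(u)\ge1/(2s_n)$. Plant the equation $u^\top(x-x^\circ)=1$ with probability $p=1/(25kT)$. This is (2.2) translated by $x^\circ$, so its optimal loss is at most $1/\ell(u)\le2s_n$.

Put $d_t=\|x_t-x^\circ\|$. A block without planted rows gives $d_{t+1}\le d_t$. Any other block is solved by $x^\circ+y_S$, so $d_{t+1}\le d_t+2\|y_S\|$.

The next $T$ blocks are independent of $x_t$, and they contain a planted row with some probability $\pi\le\frac1{25}$. Conditionally on containing none, they at least halve the expected distance. Hence
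$$
\mathbb Ed_{t+T}\le\Big(\frac{1-\pi}2+\pi\Big)\mathbb Ed_t+2kpT\sqrt{\Xi(u)}\le\frac{13}{25}\,\mathbb Ed_t+\frac4{25}.
$$
It follows that $\limsup\mathbb Ed_t\le\frac13$, and so $\limsup\mathbb E\|\overline x_t-x^\circ\|\le\frac13$. By Jensen's inequality, the planted equation alone gives $\liminf\mathbb EL(\overline x_t)\ge\frac49p$. Therefore $4/(225kT)\le2(1+\delta^2)s_n$. ∎

## Appendix C. Proofs of ReBlocK Optimality Theorems

**Proof of Theorem 5.1.** For $M=(A_SA_S^\top+\lambda kI)^{-1}$ and $c\in\mathbb R^k$,
$$
c^\top Mc=\min_x\Big\{\|x\|^2+\frac{\|c-A_Sx\|^2}{\lambda k}\Big\}=\max_z\big\{2z^\top c-\|A_S^\top z\|^2-\lambda k\|z\|^2\big\}. \tag{C.1}
$$
Also $0\prec\overline P\preceq I$, since $M\succ0$ and $P(S)\preceq I$.

*The bias.* Work in the space $L^2$ of functions of $(a,b)$. Define $\mathcal Ax=a^\top x$, with adjoint $\mathcal A^*g=\mathbb E[ag]$. Let $\phi_S$ be the vector of values of $\phi$ on the block, and let $W(\phi,\psi)=\mathbb E[\phi_S^\top M\psi_S]$. This is a bounded symmetric form. The first formula in (C.1) gives
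$$
W(\phi,\phi)\le\|x\|^2+\|\phi-\mathcal Ax\|^2/\lambda\quad\text{for all }x. \tag{C.2}
$$
For $g\in\operatorname{range}(\mathcal A)$, the moment condition gives $\mathbb E[\|a\|^2g^2]\le\|g\|^2$. Taking $z=g_S/k$ in the second formula therefore gives
$$
W(\psi,\psi)\ge2\langle\psi,g\rangle-\|\mathcal A^*g\|^2-(\lambda+1/k)\|g\|^2. \tag{C.3}
$$

Let $r=b-\mathcal Ax^*$ and $f=\mathcal A(x^*-x^{(M)})$. Define $w\in L^2$ by $W(r+f,\cdot)=\langle w,\cdot\rangle$. The equations defining $x^*$ and $x^{(M)}$ say that $r$ and $w$ are orthogonal to $\operatorname{range}(\mathcal A)$. Set
$$
g=-kf,\qquad\phi=\mathcal A\mathcal A^*g+\lambda(w+g),\qquad\psi=\phi-r-f,
$$
and let $\Theta=\|\mathcal A^*g\|^2+\lambda\|g\|^2$.

By (C.2) with $x=\mathcal A^*g$, we have $W(\phi,\phi)\le\Theta+\lambda\|w\|^2$. Moreover, $W(r+f,\phi)=\lambda\|w\|^2$ and $W(r+f,r+f)=\langle w,r\rangle$. Thus
$$
W(\psi,\psi)\le\Theta-\lambda\|w\|^2+\langle w,r\rangle\le\Theta+\frac{\|r\|^2}{4\lambda}.
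$$
On the other hand, $\langle\psi,g\rangle=\Theta+k\|f\|^2$, so (C.3) gives $W(\psi,\psi)\ge\Theta+k\|f\|^2$. We conclude that
$$
L(x^{(M)})-L(x^*)=\|f\|^2\le\frac{L(x^*)}{4\lambda k}.
$$

*The rate.* In an eigenbasis of $\Sigma$, the columns of $A_S$ are $\sqrt{s_j}\,g_j$, where the $g_j$ are independent standard Gaussian or sign vectors. Invariance under changing the sign of a column shows that $\overline P$ is diagonal.

Fix $i$ and put $\nu=k-h$. Choose an orthogonal projector $Q$ of rank $\nu$ that depends only on the vectors $g_j$ with $j\le h$, $j\ne i$, and annihilates them. Then
$$
\mathbb E\,g_i^\top Qg_i=\nu,\qquad\mathbb E(g_i^\top Qg_i)^2\le\nu(\nu+2),
$$
and $\mathbb E(g_j^\top Qg_i)^2=\nu$ for $j>h$, $j\neq i$. Taking $c=\sqrt{s_i}\,g_i$ and $z=\gamma Qg_i$ in (C.1) gives
$$
\overline P_{ii}\ge2\gamma\nu\sqrt{s_i}-\gamma^2\nu\big[(\nu+2)s_i+t_h+\lambda k\big].
$$
Maximizing over $\gamma$ gives the right side of (5.1). That expression increases with $s_i$, so it bounds each of the first $i$ diagonal entries from below. ∎

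**Proof of Corollary 5.2.** We have $ks_n\to0$. For the lower bound, use Theorem 5.1 with $\lambda k=1/(4\delta^2)$ and $h=\lfloor\sqrt k\rfloor$, so that $t_h\to0$. For the upper bound, use (4.2) with $i=n$ and $d=\lceil\sqrt{nk}\,\rceil$. Then $k/d\to0$ and $s_{n-d+1}/s_n\to1$. ∎

**Proof of Corollary 5.3.** Let $\Pi_S$ project onto the row space of a block of size $k$. Since $P(S)\preceq I$, we have $P(S)\preceq\Pi_S$. As above, $\mathbb E\Pi_S$ is diagonal. Let $Y$ be $A_S$ with column $j$ deleted, and let $\rho$ be the distance from the first row of $Y$ to the span of its other rows. Then
$$
\mathbb E(\Pi_S)_{jj}\le s_j\,\mathbb E\,g_j^\top(YY^\top)^{-1}g_j=s_j\,\mathbb E\operatorname{tr}(YY^\top)^{-1}=ks_j\,\mathbb E\rho^{-2}.
$$

Given those other rows, $\rho^2=\sum_l\nu_l\xi_l^2$ with independent standard normal $\xi_l$. The $\nu_l$ are the eigenvalues of $\Sigma$ compressed to a subspace of codimension $k$, so $\nu_l\ge s_{k+l}$ by Cauchy interlacing [3]. Grouping terms in threes gives
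$$
\rho^2\ge\sum_{l\ge1}s_{k+3l}X_l,\qquad X_l\sim\chi^2_3 .
$$
We have $\mathbb EX_l^{-1}=1$ and $\sum_ls_{k+3l}\ge t_{k+2}/3$. Convexity of $1/x$ now gives $\mathbb E\rho^{-2}\le3/t_{k+2}$. Together with (4.1), this shows
$$
\alpha_i^M\le\min\{1,\ 3ks_i/t_{k+2},\ 9\Gamma ks_i\}.
$$
Finally, (5.1) with block size $2k+2$ and $h=k+2$ gives
$$
\frac{\alpha_i^M}{\alpha_i^{\rm ReBlocK}}\le\alpha_i^M\Big(\frac{k+2}k+\frac{t_{k+2}}{ks_i}+\frac1{4\delta^2ks_i}\Big)\le3+3+\frac{9\Gamma}{4\delta^2}<20.\qquad\blacksquare
$$

**Proof of Proposition 5.4.** For $0<t<1$, take $\mu=[\sigma]$ with $k\sigma^2=t$, and plant $u=1$. Then $\overline P=t\varphi(t)$ and $\ell=k/t$. A block with $j$ planted rows satisfies $A_S^\top Mb_S=P(S)y_S$, where $y_S=j/\|A_S\|^2\in[0,1]$. The derivation of (B.3) therefore applies with $1$ in place of $\Xi(u)$, and gives
$$
t\varphi(t)\le\min\{1,e^{\Gamma t}-1\}.
$$
For $t\ge1$ this inequality holds by hypothesis. The function $\min\{1,e^z-1\}(1+z)/z$ is largest at $z=\ln2$, where it is below $\frac52$. Hence $t\varphi(t)\le\frac52\,t/(t+\Gamma^{-1})$ for all $t\ge0$. Apply this to the eigenvalues of $A_S^\top A_S$. ∎
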